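# Bootstrap Averages of Jittered Nonconvex Regression Are Stable Fixed Points of Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The bootstrap average of the elastic net is described by a scalar state evolution and computed by one run of approximate message passing (AMP). We ask whether this remains true for global minimizers under a nonconvex penalty, such as best-subset selection, where a single fit is expected to break replica symmetry. We consider $M$ noisy Gaussian measurements of an i.i.d. sub-Gaussian signal in $\mathbb R^N$, with $M/N\to\alpha\in(0,\infty)$, and any permutation-invariant, lower semicontinuous penalty on a fixed box. Each fit receives a data-independent random jitter of fixed but arbitrarily small size. Along any sequence on which the normalized expected optimal value converges, and for almost all jitter parameters, we prove that the bootstrap average is asymptotically a fixed point of AMP with a smooth scalar denoiser. The denoiser and the variance of the averaged unbiased estimator are determined by the bias curve of one fit. For bootstrap samples of mean size $\mu_BM$, the de Almeida–Thouless parameter is at most $1-e^{-\mu_B}$, whatever the penalty and jitter size. Given this denoiser, AMP computes the average to any accuracy if and only if the error of the average is at least that of Bayes-AMP.

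## I. Introduction

Let a signal $w_0\in\mathbb R^N$ be observed through

$$y=Xw_0+\epsilon\in\mathbb R^M. \tag{1}$$

The entries of $X$, $\epsilon$ and $w_0$ are independent. Their laws are $\mathcal N(0,1/N)$, $\mathcal N(0,\Delta)$ with $\Delta>0$, and a sub-Gaussian law $q_0$, respectively.

Takahashi [1] studied the bootstrap average of the unbiased estimator that generalized AMP attaches to the elastic net. The analysis uses *AMP with resampling* [2], which replaces all the resampled fits by one iteration with a smoothed denoiser. Averaging is offered in [1] as an alternative to nonconvex penalties, which can prevent AMP from converging. Rigorous asymptotics for resampled estimators have since been obtained for convex problems [3], [4].

Bagging, however, was introduced for unstable procedures, and subset selection was one of its first examples [5], [6]. For such problems, replica calculations predict a de Almeida–Thouless (AT) instability and replica symmetry breaking [7], [8]. Rigorous scalar descriptions of a single nonconvex fit assume AT stability [9] or concern stationary points reached by message passing [10].

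We therefore ask: *can AMP describe and compute the bootstrap average of global minimizers, even when nothing guarantees that it can find any one of them?*

We answer this for box-constrained, permutation-invariant penalties, with the small generic jitter and the convergence assumption of Section III. Our findings are the following:

- The overlap between fits to independent bootstrap samples concentrates. The error of the averaged unbiased estimator has a Gaussian empirical law, whose variance solves an explicit equation in the bias curve of one fit (see Theorem 1 and Sections IV–VI).
- The average satisfies the AT condition with a margin of at least $e^{-\mu_B}$, the expected fraction of data omitted from a bootstrap sample (see Section V).
- AMP with a suitable denoiser converges geometrically to the average once its error matches that of the average. Starting from the data alone, it can approximate the average unless the average is more accurate than Bayes-AMP (see Theorem 2 and Section VI).

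The concentration is a form of *disorder chaos* [11]. For spin glasses in an external field, disorder chaos was proved in [12], [13] using the Parisi formula. We use no formula for the optimal value. Instead, Gaussian integration by parts gives a closed hierarchy of equations for the overlap, which we solve by analyticity. Small generic perturbations are a standard device [14]. Our use of a convex overlap map follows [12], [15], and a contraction bounded by the subsampling ratio appears in [3] for convex problems.

### A. Notation

The rows of $X$ are $x_\mu$ and its columns are $X_i$. The variables $W\sim q_0$ and $Z\sim\mathcal N(0,1)$ are independent. Scalar functions and products act componentwise, and $\langle v\rangle$ is the average of the entries of $v$. The Hermite polynomials $h_d$ satisfy $\mathbb E h_d(Z)^2=d!$. Constants $C$ do not depend on $N$. Unless stated otherwise, limits are in probability as $N\to\infty$, $M/N\to\alpha$. When moments are bounded, we pass to expectations without comment.

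## II. Background on AMP

AMP is the iteration

$$z^t=y-Xw^t+\rho_tz^{t-1},\qquad r^t=w^t+\alpha^{-1}X^\top z^t,\qquad w^{t+1}=\eta_t(r^t), \tag{2}$$

with $z^{-1}=0$. The denoisers $\eta_t$ are $C^2$ with bounded first and second derivatives. The start is $w^0=0$ or, as a proof device, $w^0=w_0+b\mathbf 1$ with $b\in\mathbb R$. With $\mathcal E_0=\lim\|w^0-w_0\|^2/N$, the state evolution (SE) is

$$\sigma_t^2=\frac{\Delta+\mathcal E_t}{\alpha},\qquad \mathcal E_{t+1}=\mathbb E(\eta_t(W+\sigma_tZ)-W)^2,$$

and $\rho_{t+1}=\alpha^{-1}\mathbb E\eta_t'(W+\sigma_tZ)$.

**Proposition 1 (SE [16] and leave-one-out form [17]).** Fix $t$. The empirical law of $(w_0,r^t)$ converges in Wasserstein-2 distance to the law of $(W,W+\sigma_tZ)$, and $\|z^t\|^2/M\to\alpha\sigma_t^2$.

Keeping $(w_0,\epsilon)$ fixed, let $\tilde z^t$ be computed with the first column of $X$ set to zero, and $\tilde w^t$ with the first row set to zero. Then $\|\tilde z^t-z^t\|^2/N\to0$, $\|\tilde w^t-w^t\|^2/N\to0$, and

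$$r_1^t-w_{01}-\alpha^{-1}X_1\cdot\tilde z^t\to0,\qquad z_1^t-(y_1-x_1\cdot\tilde w^t)\to0. \tag{3}$$

The normalized norms of the iterates have bounded moments. By exchangeability and SE, the squares of the terms in (3) are therefore uniformly integrable, so (3) also holds in $L^2$.

The *AT parameter* of an SE fixed point $(\eta,\sigma)$ is $\alpha^{-1}\mathbb E\eta'(W+\sigma Z)^2$. The fixed point is AT-stable if this is less than one.

Let $\operatorname{mmse}(\sigma^2)=\mathbb E\operatorname{Var}(W\mid W+\sigma Z)$. The Bayes-AMP error $\mathcal E_{\rm B}$ is the largest solution of

$$\mathcal E=\operatorname{mmse}\big((\Delta+\mathcal E)/\alpha\big). \tag{4}$$

By monotonicity, every AMP started at zero has $\mathcal E_t\ge\mathcal E_{\rm B}$. Every value above $\mathcal E_{\rm B}$ is attained: use smooth approximations of the posterior-mean denoisers, and add a constant to the last one.

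## III. Bootstrap average of global minimizers

### A. The estimator

Let $J_N:[-B,B]^N\to[0,\infty]$ be lower semicontinuous and permutation invariant, with $\min J_N=0$. Examples are the $\ell_0$, SCAD and minimax concave penalties, a cardinality constraint, and a finite-alphabet constraint.

Fix $\mu_B\in(0,\infty)$, a jitter size $s>0$, and parameters $\theta=(\theta_0,\theta_1,\dots)\in[1,2]^\infty$. Each fit draws independent variables

$$c_\mu\sim{\rm Poisson}(\mu_B),\qquad \xi_\mu,\omega_i\sim\mathcal N(0,1),\qquad \mathbb P(k_i=k)=2^{-k}\quad(k\ge1).$$

Put $\kappa=1-e^{-\mu_B}$, $s'=s\theta_0$ and $\zeta_i=s(\omega_i+\theta_{k_i})$. The fit $\hat w$ is the global minimizer of

$$H(w)=\frac12\sum_\mu c_\mu(y_\mu+s'\xi_\mu-x_\mu\cdot w)^2+J_N(w)-\zeta\cdot w. \tag{5}$$

It is almost surely unique because $\zeta$ has a density. For small $s$, it minimizes the unjittered objective up to $O_P(sN)$. We write

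$$u=\hat w-w_0,\qquad a=c\,(y+s'\xi-X\hat w).$$

The bootstrap averages $\bar w$ and $\bar a$ are the expectations of $\hat w$ and $a$ over $(c,\xi,\omega,k)$.

Let $p_N(\theta)=N^{-1}\mathbb E\min H$. These functions are uniformly bounded and $C2^{-k}$-Lipschitz in $\theta_k$, so they converge along a subsequence. **We work along any sequence on which $p_N\to p$.**

The limit is concave in each $\theta_k$, $k\ge1$, and concave in $\theta_0$ after subtracting a quadratic. Call $\theta$ *regular* if its entries are distinct points of $(1,2)$ and all partial derivatives of $p$ exist there. By Fubini's theorem, almost every $\theta$ under the product Lebesgue measure is regular. **We fix a regular $\theta$.**

### B. Main results

**Theorem 1 (SE of the bootstrap average).** Under these assumptions, the deterministic limits

$$\hat Q=\lim\frac{a\cdot\xi}{Ns'}>0,\qquad m(w)=\lim\mathbb E[\hat w_1\mid w_{01}=w]\quad(w\in\mathbb R)$$

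exist, and the *bias curve* $m$ is entire. Define

$$G(\nu)=\frac1\alpha\Big[\Delta+\mathbb E(m(W)-W)^2+\sum_{d\ge1}\frac{\nu^d}{d!}\mathbb E\,m^{(d)}(W)^2\Big]. \tag{6}$$

The equation $\nu=G(\nu)$ has a smallest positive solution $\sigma^2$. There is a unique bounded smooth function $\eta$ with $\mathbb E\eta(w+\sigma Z)=m(w)$ for all $w$, and all its derivatives are bounded. Moreover:

(a) With $\mathcal E=\mathbb E(\eta(W+\sigma Z)-W)^2$, we have $\sigma^2=(\Delta+\mathcal E)/\alpha$. Two fits drawn independently given the data satisfy $u\cdot u'/N\to\mathcal E$. In particular, $\|\bar w-w_0\|^2/N\to\mathcal E$.

(b) The AT parameter satisfies $\alpha^{-1}\mathbb E\eta'(W+\sigma Z)^2\le 1-e^{-\mu_B}$.

(c) Let $\hat r=\bar w+X^\top\bar a/\hat Q$. The empirical law of $(w_0,\hat r)$ converges to the law of $(W,W+\sigma Z)$, and $\|\bar w-\eta(\hat r)\|^2/N\to0$.

The vector $\hat r$ is the counterpart of the averaged unbiased estimator of [1].

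**Theorem 2 (computation by AMP).** Under the same assumptions:

(a) If (2) has $\mathcal E_{t_0}=\mathcal E$ and uses $\eta_t=\eta$ for $t\ge t_0$, then for $t\ge t_0$,

$$\limsup_N N^{-1}\mathbb E\|w^t-\bar w\|^2\le4\mathcal E\,(1-e^{-\mu_B})^{t-t_0}.$$

(b) With $w^0=0$, the left side can be made arbitrarily small by a choice of $t$ and denoisers if and only if $\mathcal E\ge\mathcal E_{\rm B}$. If (4) has only one solution, this condition holds for every penalty.

The next three sections prove both theorems.

## IV. A single fit

### A. Rows and columns as sites

Let $\hat w^{\setminus\mu}$ minimize (5) without row $\mu$. Comparing the two minimizations shows that the $\mu$-th residual of $\hat w$ is no larger in absolute value than that of $\hat w^{\setminus\mu}$. The latter vector is independent of $x_\mu$. Hence these residuals, and each $a_\mu$ and $u_i$, have bounded moments of all orders.

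We will need pairs of fits that share part of their bootstrap sample. Fix $\pi\in[0,1]$ and *reveal* each row independently with probability $\pi$. A revealed row has label $\ell_\mu=\mathbf 1[c_\mu>0]/\kappa$, and any other row has label $\ell_\mu=1$. Then

$$L_\pi:=\mathbb E\ell_\mu^2=1-\pi+\pi/\kappa.$$

Two *replicas* are fits that are conditionally i.i.d. given $\mathcal D=(X,w_0,\epsilon,\ell)$. A prime on a random quantity marks the second replica. For $\pi=0$ these are the fits in Theorem 1(a).

We treat columns and rows as two kinds of *sites*.

| site $j$ | data $g_j$ | label $\ell_j$ | jitter $\gamma_j$ | scale $\varsigma$ | value $v_j$ | vector $\beta$ |
|---|---|---|---|---|---|---|
| column $i$ | $\sqrt NX_i$ | $w_{0i}$ | $\omega_i$ | $s$ | $u_i$ | $a/\sqrt N$ |
| row $\mu$ | $(\sqrt Nx_\mu,\epsilon_\mu/\sqrt\Delta)$ | $\ell_\mu$ | $\xi_\mu$ | $s'$ | $-a_\mu$ | $(-u/\sqrt N,\sqrt\Delta)$ |

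Sites of one kind are exchangeable, and $g_j$ is standard Gaussian. Whenever we change $g_j$, we recompute $y$ from (1).

The function $\Phi=-\min H-\zeta\cdot w_0$ is locally Lipschitz with polynomial growth. For either kind of site, the envelope theorem gives, almost everywhere,

$$\partial_{\gamma_j}\Phi=\varsigma v_j,\qquad\nabla_{g_j}\Phi=v_j\beta. \tag{7}$$

Put $\psi_j^d=\varsigma^{-d}h_d(\gamma_j)v_j$. For a factor $A$ not involving $\gamma_j$, integration by parts yields

$$\mathbb E[A\psi_j^d]=\varsigma^{-d-1}\mathbb E[A\,h_{d+1}(\gamma_j)\Phi]. \tag{8}$$

### B. Response to the jitter

**Proposition 2.** The limits $\hat Q>0$ and $m$ exist, and $m$ is entire. For every $d\ge0$ and bounded measurable $\phi$,

$$\langle\psi^d\phi(\ell)\rangle\to\mathbb E[Y_d(\ell_1)\phi(\ell_1)].$$

For columns, $Y_0(w)=m(w)-w$ and $Y_d=\hat Q^{-d}m^{(d)}$ for $d\ge1$. For rows, $Y_1(\ell)=-\hat Q\ell/\alpha$ and $Y_d=0$ for $d\ne1$.

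*Proof. Step 1: the constant $\hat Q$.* Take $\phi$ smooth with compact support. In the *tilted* model we add $\lambda_Nh_d(\omega_i)\phi(w_{0i})$ to each $\zeta_i$, where $\lambda_N\to0$ is arbitrary. In the *pinned* model we additionally set $w_{01}=w$ and $\zeta_1=s\omega_1+b$, for given reals $w,b$.

These changes preserve the moment bounds and alter $\mathbb E\min H$ by $o(N)$. In every model, $\operatorname{Var}(\min H)=O(N)$. Indeed, redraw one scalar input and keep the old minimizer. The mean squares of the resulting increases of $H$ sum to $O(N)$ over all inputs; for the signal entries, use $\mathbb E\|X^\top a\|^2=O(N)$. The one-sided Efron–Stein inequality then applies.

Thus $\min H/N\to p$. The function $\min H-\frac12s^2\theta_0^2\sum c_\mu\xi_\mu^2$ is concave in $\theta_0$, and $\partial_{\theta_0}\min H=s\,a\cdot\xi$. Regularity gives, in every model,

$$\frac{a\cdot\xi}{Ns'}\to\hat Q:=\frac{\partial_{\theta_0}p}{ss'}.$$

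The Gaussian vector $\epsilon/\Delta-\xi/s'$ is independent of $\epsilon+s'\xi$, and hence of $a$. Therefore also $Q_N:=a\cdot\epsilon/(N\Delta)\to\hat Q$.

*Step 2: a transport equation.* Let $F_N(w,b)=\mathbb E\hat w_1$ in the pinned model. The coordinate $\hat w_1$ is nondecreasing in $\zeta_1$. So $F_N(w,\cdot)$ is the convolution of $\mathcal N(0,s^2)$ with a nondecreasing function bounded by $B$, and

$$\mathbb E[h_d(\omega_1)\hat w_1]=s^d\partial_b^dF_N.$$

Rotating the pair $(\sqrt NX_1,\epsilon/\sqrt\Delta)$ preserves its law. Differentiating the conditional mean of $\Phi$ in the rotation angle gives

$$-\mathbb E[X_1\cdot a\mid\omega_1]=\mathbb E[u_1Q_N\mid\omega_1].$$

Since $sF_N=-\mathbb E[\omega_1\min H]$ and $\partial_w\min H=X_1\cdot a$, it follows that

$$\partial_wF_N=s^{-1}\mathbb E[\omega_1u_1Q_N]=\hat Q\,\partial_bF_N+o(1).$$

All terms are locally uniformly bounded. Every subsequential limit of $F_N$ thus has the form $F_0(\hat Qw+b)$. By Helly's theorem, $F_0$ is again a Gaussian convolution of a bounded nondecreasing function. All $b$-derivatives converge too, since they are uniformly bounded at each order.

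*Step 3: the limit does not depend on the tilt.* Removing the tilt at site 1 changes $\hat w_1$ by $o(1)$ in $L^1$, because $\hat w_1$ is bounded and monotone in $\zeta_1$, which has a Gaussian component. Concavity in $\theta_k$ therefore gives

$$-\partial_{\theta_k}p=s2^{-k}\,\mathbb EF_0(\hat QW+s\theta_k),\qquad k\ge1.$$

The points $s\theta_k$ accumulate, so these values determine the analytic function $b\mapsto\mathbb EF_0(\hat QW+b)$.

The Fourier transform of its derivative is the transform of $F_0'\in L^1$ times a characteristic function. That characteristic function is entire because $q_0$ is sub-Gaussian, so its zeros are isolated. Hence $F_0'$, and then $F_0$, is determined independently of the subsequence and of $\lambda_N$.

Put $F=\sum_k2^{-k}F_0(\cdot+s\theta_k)$. Then $m(w)=F(\hat Qw)$, which is entire.

*Step 4: column sites.* For every tilt, the mean of $T=\langle\hat w\,h_d(\omega)\phi(w_0)\rangle$ tends to $s^d\mathbb E[F^{(d)}(\hat QW)\phi(W)]$. The statistic $T$ is the derivative in $\lambda$ of the convex function $-\min H/N$.

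At $\lambda=0$ it lies between the difference quotients with steps $\pm N^{-1/4}$. By Step 1 these have vanishing variance. By convexity their means have the limit just stated. Hence $T$ converges to that limit. Approximation in $L^2(q_0)$ extends this to bounded measurable $\phi$, and the law of large numbers handles the term $w_0$ in $u$.

*Step 5: row sites.* Condition on $(c,\xi)$ and consider the block $I=\{\mu:c_\mu=n\}$. Rotating these rows of $(X,\epsilon)$ by a rotation that fixes $\xi_I$ preserves their law and leaves $\hat w$ unchanged. So the component of $a_I$ orthogonal to $\xi_I$ has a uniform direction.

For $d\ne1$ we have $\xi_I\cdot h_d(\xi_I)/N\to0$, and thus $a_I\cdot h_d(\xi_I)/N\to0$. The moment bounds allow summation over $n$. Step 1 covers $d=1$. Finally, $a_\mu=0$ when $c_\mu=0$, and rows are revealed independently of the fit. This gives the stated $Y_d$.

*Step 6: positivity.* Let $H^{\setminus1}$ omit row 1, and put $S_N(x)=\mathbb E[\min H-\min H^{\setminus1}\mid\xi_1=x]$. Then $S_N(0)\le C$. By Step 5, $\mathbb E[a_1\mid\xi_1]$ converges weakly in $L^2$ to $s'\hat Q\xi_1/\alpha$, so

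$$S_N(x)-S_N(0)\to\hat Q(s'x)^2/(2\alpha).$$

When $c_1\ge1$, use $c_1r^2/2\ge r-1/2$ for the first residual $r$. In law, the resulting term $-x_1\cdot w$ raises the scale of $\omega$ from $s$ to $(s^2+1/N)^{1/2}$. This lowers the expected minimum by at most $B/(2s)$. Hence $S_N(x)\ge\kappa(s'x-1/2-B/(2s))$ for all $x$, which forces $\hat Q>0$. ∎

### C. Changing one site

A change at one site may move a global minimizer a long way. However, it has little effect on projections in directions chosen independently of the jitter.

**Proposition 3.** Let a star denote the fit after one of two changes: $\gamma_j$ is redrawn, or $g_j$ is replaced by $\tau g_j+\sqrt{1-\tau^2}\,g_j^*$ with $g_j^*$ an independent copy and $\tau\in[0,1]$. Let $e$ be a unit vector of the appropriate dimension that does not involve this fit's $\omega,\xi$ or their redrawn entry. Then

$$\mathbb E(\Phi-\Phi^*)^2\le C,\qquad \mathbb E|e\cdot(u-u^*)|\le CN^{1/4},\qquad\mathbb E|e\cdot(a-a^*)|\le CN^{1/4}.$$

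*Proof.* The first bound follows from (7) and the Gaussian Poincaré inequality.

Shift $\omega$ by $\delta e$ in both fits, with $0<\delta\le1$, and mark shifted quantities by a subscript $\delta$. The likelihood ratio of the shift is within $C\delta$ of one in $L^2$. Convexity in $\omega$ gives

$$0\le\frac{\Phi_\delta-\Phi}{\delta}-s\,e\cdot u\le s\,e\cdot(u_\delta-u).$$

By the change of measure, the right side has mean at most $C\delta\sqrt N$, and $\mathbb E|\Phi_\delta-\Phi^*_\delta|\le C$. The displayed bound also holds for the starred fit. Subtraction gives

$$\mathbb E|e\cdot(u-u^*)|\le C(\delta\sqrt N+\delta^{-1}).$$

Take $\delta=N^{-1/4}$. For $a$, shift $\xi$ instead. Along $e$, the second derivative of $\Phi$ is at least $-(s')^2\max_\mu c_\mu$, which adds a negligible error. ∎

Apply this with $e$ parallel to the other replica's vector. It shows that *any fixed number of such changes, in either replica, alters $u\cdot u'/N$ and $a\cdot a'/N$ by $o(1)$.*

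## V. Overlap of two fits

### A. An equation for the overlap

**Proposition 4.** For either kind of site, let $(P,O)$ be a subsequential limit in law of $(P_N,O_N)=(\beta\cdot\beta',\langle vv'\rangle)$. Let $R$ be the radius of convergence of

$$\Psi(x)=\sum_{d\ge0}\frac{x^d}{d!}\,\mathbb EY_d(\ell_1)^2.$$

Then $R>0$, and $R>x$ for every $(x,o)$ in the support of $(P,O)$. Moreover, $O=\Psi(P)$ almost surely on $\{|P|<R\}$.

*Proof.* The Cauchy–Schwarz inequality gives $\mathbb EY_d^2\le C\,d!\,\varsigma^{-2d}$, so $R>0$. Let $f$ be continuous with compact support in $\mathbb R^2$, and put $f_N=f(P_N,O_N)$.

*Step 1: factorization.* Fix $d$ and omit it from $\psi$. In this step, a star on the first replica means that $g_2$ is replaced by an independent copy $g_2^*$. On the second replica it means that $g_1$ is replaced by $g_1^*$. We claim that

$$\mathbb E[f_N\psi_1\psi_1'^{*}]\to\mathbb Ef(P,O)\;\mathbb EY_d^2. \tag{9}$$

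First, if $A$ has bounded moments and does not involve the first replica's $\gamma$, then

$$\mathbb E[f_NA(\psi_1-\psi_1^*)]\to0. \tag{10}$$

To see this, recompute $f_N$ with $\gamma_1$ redrawn, apply (8), and restore $f_N$. By Proposition 3, the left side becomes

$$\varsigma^{-d-1}\mathbb E\big[A\,\mathbb E_\gamma[h_{d+1}(\gamma_1)f_N(\Phi-\Phi^*)]\big]+o(1),$$

where $\mathbb E_\gamma$ integrates over all $\gamma_j$. Bessel's inequality gives

$$\sum_{j\ne2}\mathbb E\big(\mathbb E_\gamma[h_{d+1}(\gamma_j)f_N(\Phi-\Phi^*)]\big)^2\le C\,\mathbb E(\Phi-\Phi^*)^2\le C.$$

The summands are equal by exchangeability, so each is $O(1/N)$. This proves (10). The same holds with the two replicas, and sites 1 and 2, interchanged.

Now let $I$ be a set of labels of probability $q_I>0$. For rows take a single label. For columns take an interval of length at most $\delta$ inside a fixed $[-\Lambda,\Lambda]$. Write $\chi=\mathbf 1_I(\ell_1)\mathbf 1_I(\ell_2)$. Up to $o(1)$ in each line,

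$$\begin{aligned}
q_I\,\mathbb E[f_N\mathbf 1_I(\ell_1)\psi_1\psi_1'^*]
&=\mathbb E[f_N\chi\psi_1\psi_1'^*]\\
&=\mathbb E[f_N\chi\psi_1^*\psi_1'^*]\\
&=\mathbb E[f_N\chi\psi_1^*\psi_2'^*]+O(q_I^2\sqrt\delta)\\
&=\mathbb E[f_N\chi\psi_1\psi_2']+O(q_I^2\sqrt\delta)\\
&=\mathbb Ef(P,O)\,(\mathbb E[Y_d\mathbf 1_I])^2+O(q_I^2\sqrt\delta).
\end{aligned}$$

The first line uses exchangeability of the sites $j\ge2$ and the law of large numbers. The second and fourth use (10) and its mirror image. The last uses exchangeability and Proposition 2.

For the third line, use Proposition 3 to evaluate $f_N$ at the two starred fits, and condition on the labels and all inputs of the first. The second uses $(g_1^*,g_2)$, which remain independent standard Gaussian vectors. If $\ell_1=\ell_2$, its conditional law is invariant under exchanging sites 1 and 2. This exchange alters the overlaps by $o(1)$.

For columns with unequal labels, exchanging the labels changes $y$ by $\pm(\ell_1-\ell_2)(g_1^*-g_2)/\sqrt N$. A shift of the Gaussian vector $\xi'$ absorbs this change. The conditional law of the second fit's $(\hat w,a,\omega)$ therefore changes by at most $C\delta$ in total variation. Since $|\psi_j|\le C|h_d(\omega_j)|$ for labels in $[-\Lambda,\Lambda]$, the stated error follows by Cauchy–Schwarz. For rows this error is absent.

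Divide by $q_I$ and sum over a finite partition. Let $N\to\infty$, then $\delta\to0$, then $\Lambda\to\infty$. This proves (9).

*Step 2: a closed hierarchy.* Let a tilde denote the pair computed with fresh copies of $g_1,\gamma_1,\gamma_1'$. Let a subscript $\tau$ denote the second replica computed with $\tau g_1+\sqrt{1-\tau^2}\,g_1^*$. Define

$$K_{d,N}(\tau)=\mathbb E\big[\tilde f_N\tilde P_N^{\,d}\,\psi_1^d\,(\psi_1'^{\,d})_\tau\big].$$

Applying (8) in both replicas gives

$$K_{d,N}(\tau)=\varsigma^{-2d-2}\,\mathbb E\big[\tilde f_N\tilde P_N^{\,d}\,h_{d+1}(\gamma_1)h_{d+1}(\gamma_1')\,\Phi\Phi'_\tau\big].$$

By Gaussian interpolation, differentiating in $\tau$ replaces $\Phi\Phi'_\tau$ by the inner product of the two gradients at site 1. By (7), this product is $v_1(v_1')_\tau\,\beta\cdot\beta'_\tau$. Proposition 3 lets us replace $\beta\cdot\beta'_\tau$ by $\tilde P_N$. Hence

$$\frac{d}{d\tau}K_{d,N}=K_{d+1,N}+o(1),$$

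with a uniformly bounded error.

Each replica is independent of the other's jitter. Pairing $h_d(\gamma_1)$ with $(v_1')_\tau$, and $h_d(\gamma_1')$ with $v_1$, the Cauchy–Schwarz inequality gives $|K_{d,N}|\le C^{d+1}d!$, with $C$ independent of $d$.

Along a further subsequence, each $K_{d,N}$ converges uniformly to a function $K_d$, and $K_d=K_0^{(d)}$. The factorial bound makes $K_0$ analytic in a complex neighborhood of $[0,1]$.

*Step 3: solving the hierarchy.* Proposition 3 and exchangeability give $K_0(1)=\mathbb E[f(P,O)\,O]$. Apply (9) to $f(x,o)x^d$. It shows that the Taylor series of $K_0$ at zero is

$$\sum_d\frac{\tau^d}{d!}\,\mathbb E[f(P,O)P^d]\;\mathbb EY_d^2. \tag{11}$$

If $f$ is supported in $\{|x|<R\}$, this series converges beyond $\tau=1$. Then $\mathbb E[fO]=\mathbb E[f\Psi(P)]$, which proves the last assertion.

If $f\ge0$ is supported in $\{x>0\}$, the coefficients of (11) are nonnegative. By Pringsheim's theorem, such a series is singular at its radius of convergence, so that radius exceeds one. Thus $\mathbb E[f\Psi(\tau P)]<\infty$ for some $\tau>1$. Taking $f$ positive at a support point $(x,o)$ with $x>0$ gives $R>x$. ∎

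### B. Concentration and stability

The omitted data points now enter. Replicas that omit the same rows ($\pi=1$) identify a point at which $G$ lies strictly below the diagonal.

**Proposition 5.** For $\pi<1$, the equation $\nu=L_\pi G(\nu)$ has a smallest positive solution $\nu_\pi$, and

$$a\cdot a'/N\to\hat Q^2\nu_\pi,\qquad u\cdot u'/N\to\alpha G(\nu_\pi)-\Delta.$$

Moreover, $\nu_{1/2}>\nu_0$ and $G'(\nu_0)\le\kappa$.

*Proof.* Pass to a subsequence on which the overlaps converge in law, both for the given $\pi$ and for $\pi=1$. Denote the limit of $(u\cdot u'/N,\,a\cdot a'/N)$ by $(U_\pi,\hat Q^2V_\pi)$.

For rows, $\Psi(x)=\hat Q^2L_\pi x/\alpha^2$. Proposition 4 gives

$$\alpha V_\pi=L_\pi(\Delta+U_\pi). \tag{12}$$

The box constraint bounds $U_\pi$, so $V_\pi$ is bounded too. Put $\bar\nu=\operatorname{ess\,sup}|V_1|$. For every $n$,

$$\mathbb E(a\cdot a')^n=\mathbb E\big\|\mathbb E[a^{\otimes n}\mid\mathcal D]\big\|^2.$$

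This is nonnegative, and by Jensen's inequality it is largest for $\pi=1$. Large odd $n$ shows that $\bar\nu$ belongs to the support of $V_1$. Large even $n$ shows that $|V_\pi|\le\bar\nu$.

For columns, $\Psi(\hat Q^2\nu)=\alpha G(\nu)-\Delta$. By Proposition 4, the radius of convergence of $G$ exceeds $\bar\nu$, and (12) becomes

$$V_\pi=L_\pi G(V_\pi)\quad\text{almost surely}.$$

For $\pi=1$ this gives $G(\bar\nu)=\kappa\bar\nu$. In particular $\bar\nu>0$, because $G(0)>0$.

Let $\pi<1$, so that $L_\pi\kappa<1$. The convex function $L_\pi G(\nu)-\nu$ is positive at $0$ and negative at $\bar\nu$. It has exactly one zero $\nu_\pi$ between them. For $-\bar\nu\le\nu<0$, the nonnegative coefficients of $G$ give

$$|G(\nu)-G(0)|\le G(|\nu|)-G(0)\le\kappa|\nu|,$$

so $L_\pi G(\nu)>\nu$. Hence $V_\pi=\nu_\pi$ almost surely. As the smallest positive solution, $\nu_\pi$ does not depend on the subsequence.

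Finally, $G(\nu_{1/2})<\nu_{1/2}$ implies $\nu_{1/2}>\nu_0$, and convexity gives

$$G'(\nu_0)\le\frac{\kappa\bar\nu-\nu_0}{\bar\nu-\nu_0}\le\kappa.\qquad∎$$

## VI. Convergence of AMP to the bootstrap average

### A. The denoiser

**Proposition 6.** Let $\pi<1$, and let bars denote conditional expectations given $\mathcal D$. For either kind of site, let $P>0$ be the limit of $\beta\cdot\beta'$. Let $\bar\beta^*$ be computed with $g_1$ redrawn, and let $e$ be a unit vector in its direction. Then $\|\bar\beta^*-\bar\beta\|\to0$, $\|\bar\beta\|^2\to P$, and

$$\bar v_1-\sum_{n\ge0}\frac{P^{n/2}}{n!}Y_n(\ell_1)\,h_n(g_1\cdot e)\to0\quad\text{in }L^2. \tag{13}$$

*Proof.* By Propositions 3 and 5, $\beta\cdot\beta'\to P$ whether or not $g_1$ is redrawn in either replica. Averaging over one or both replicas gives the first two assertions and $\beta\cdot e\to\sqrt P$.

For $n\ge1$, apply (8) and then integrate by parts in $g_1$ along $e$. This gives

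$$\mathbb E[\psi_1^d\,h_n(g_1\cdot e)\phi(\ell_1)]=\mathbb E[(\beta\cdot e)\,\psi_1^{d+1}h_{n-1}(g_1\cdot e)\phi(\ell_1)].$$

Iterating and using Proposition 2, we obtain

$$\mathbb E[\bar v_1h_n(g_1\cdot e)\phi(\ell_1)]\to P^{n/2}\,\mathbb E[Y_n\phi].$$

Given $\ell_1$, the variable $g_1\cdot e$ is standard Gaussian. So the series in (13) has squared norm $\Psi(P)$, and its inner product with $\bar v_1$ tends to $\Psi(P)$. Also $\mathbb E\bar v_1^2=\mathbb E\langle vv'\rangle\to\Psi(P)$. Expanding the square proves (13). ∎

*Proof of Theorem 1, except (c).* Let $\nu=\nu_\pi$ with $\pi<1$. For $q_0$-almost every $w$, the series

$$\eta_\nu(w+\sqrt\nu z):=\sum_{n\ge0}\frac{\nu^{n/2}}{n!}m^{(n)}(w)h_n(z)$$

converges in Gaussian $L^2$. Since $\mathbb Eh_n(Z+x)=x^n$, it satisfies $\mathbb E\eta_\nu(x+\sqrt\nu Z)=m(x)$ for all $x$. Gaussian convolution is injective, so $\eta_\nu$ does not depend on $w$.

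For columns, (13) reads $\bar w_1-\eta_\nu(w_{01}+\sqrt\nu\,g_1\cdot e)\to0$. Since $|\bar w_1|\le B$, we get $|\eta_\nu|\le B$ almost everywhere.

Set $\sigma^2=\nu_0$ and $\eta=\eta_{\nu_0}$. By injectivity, $\eta$ is unique and equals the convolution of $\eta_{\nu_{1/2}}$ with $\mathcal N(0,\nu_{1/2}-\nu_0)$. It is therefore smooth with bounded derivatives. Parseval's identity gives

$$\mathcal E=\alpha G(\sigma^2)-\Delta,\qquad\mathbb E\eta'(W+\sigma Z)^2=\alpha G'(\sigma^2).$$

Parts (a) and (b) now follow from Proposition 5. ∎

### B. Contraction

*Proof of Theorem 2.* Take $\pi=0$ and put $\bar z=\alpha\bar a/\hat Q$. Proposition 6 states that, in $L^2$,

$$\bar w_1-\eta(w_{01}+\alpha^{-1}X_1\cdot\bar z^*)\to0,\qquad \bar z_1-(y_1-x_1\cdot\bar w^*)\to0. \tag{14}$$

The star refers to column 1 in the first relation and to row 1 in the second. These relations have the same form as (3).

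Let $D_t=\limsup_N N^{-1}\mathbb E\|w^t-\bar w\|^2$. The vectors $\tilde w^t$ and $\bar w^*$ do not involve $x_1$. Subtracting the row relations and using exchangeability gives

$$\limsup_N M^{-1}\mathbb E\|z^t-\bar z\|^2=D_t. \tag{15}$$

Suppose $\eta_t=\eta$. Let $e_t$ and $e$ be the directions of $\tilde z^t$ and $\bar z^*$, which do not involve $g_1=\sqrt NX_1$. The column relations give

$$w_1^{t+1}-\bar w_1=\eta(w_{01}+\sigma_tg_1\cdot e_t)-\eta(w_{01}+\sigma g_1\cdot e)+o(1),$$

where

$$\|\sigma_te_t-\sigma e\|^2=\frac{\|z^t-\bar z\|^2}{\alpha^2N}+o(1).$$

Replacing $\sigma_t$ by $\sigma$ costs $C|\sigma_t-\sigma|$ in $L^2$. Put $\Gamma(w)=\mathbb E\eta'(w+\sigma Z)^2$. The Hermite expansion and the inequality $1-x^n\le n(1-x)$ on $[-1,1]$ yield

$$\mathbb E_{g_1}\big[\eta(w+\sigma g_1\cdot e_t)-\eta(w+\sigma g_1\cdot e)\big]^2\le\sigma^2\|e_t-e\|^2\,\Gamma(w).$$

The norm $\|z^t-\bar z\|$ is symmetric in the column sites. Inside the expectation we may therefore replace $\Gamma(w_{01})$ by $\langle\Gamma(w_0)\rangle$, whose limit is at most $\alpha\kappa$ by Theorem 1(b). With (15), this gives

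$$\sqrt{D_{t+1}}\le\sqrt{\kappa D_t}+C|\sigma_t-\sigma|. \tag{16}$$

Also $\sqrt{D_{t_0}}\le\sqrt{\mathcal E_{t_0}}+\sqrt{\mathcal E}$. If $\mathcal E_{t_0}=\mathcal E$, then $\sigma_t=\sigma$ for all $t\ge t_0$, and (a) follows.

If $\mathcal E\ge\mathcal E_{\rm B}$, AMP from zero can make $\mathcal E_{t_0}$ arbitrarily close to $\mathcal E$. By continuity, $\sigma_t$ then stays close to $\sigma$ for any prescribed number of further steps with $\eta$. So (16) makes $D_t$ arbitrarily small.

If $\mathcal E<\mathcal E_{\rm B}$, every AMP from zero has $\sqrt{D_t}\ge\sqrt{\mathcal E_{\rm B}}-\sqrt{\mathcal E}$.

Finally, $\mathcal E\ge\operatorname{mmse}((\Delta+\mathcal E)/\alpha)$, so (4) has a solution in $[0,\mathcal E]$. If the solution is unique, then $\mathcal E_{\rm B}\le\mathcal E$. ∎

*Proof of Theorem 1(c).* Run (2) with denoiser $\eta$ from $w^0=w_0+\sqrt{\mathcal E}\,\mathbf 1$. By Theorem 2(a), (15) and $\|X\|=O_P(1)$, both $\|r^t-\hat r\|^2/N$ and $\|\eta(r^t)-\bar w\|^2/N$ vanish as $N\to\infty$ and then $t\to\infty$. Proposition 1 and the Lipschitz continuity of $\eta$ complete the proof. ∎

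## VII. Summary and discussion

We showed that the scalar description of bootstrap averaging used in [1] does not require convexity. For a symmetric penalty on a box, with a small generic jitter, the average of the global minimizers is asymptotically an AT-stable AMP fixed point. The penalty affects this fixed point only through the bias curve $m$.

The jitter and the resampling play different roles. The jitter makes the overlap equation hold. The resampling makes its solution unique and supplies the margin $e^{-\mu_B}$, which does not deteriorate as $s$ decreases.

Some limitations remain. We do not treat $s=0$ or the exceptional values of $\theta$, at which several phases might coexist. Nor do we prove that individual fits break replica symmetry; the theorems hold whether they do or not. Most importantly for practice, the algorithm needs the function $\eta$, which we characterize through $m$ but do not evaluate. For a separable penalty we expect $m$ to come from a Parisi-type equation. Establishing this would make Theorem 2 an explicit algorithm for bagged $\ell_0$ regression.
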